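# A Short Convergence Proof for Communication-Efficient Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization needs hypergradients, and computing them exactly requires exchanging Hessian matrices. The algorithm *Comm-FedBiO* of Li, Pei and Huang avoids this with either of two compressed estimators, and their main theorem gives the rate $O(1/\sqrt K)$ for both. The demanding case is the iterative estimator. Its analysis combines a descent inequality, a second-moment bound on the compression error and a weighted-averaging lemma, and it assumes bounded iterates. We replace these steps by one induction based on the triangle inequality. The induction needs no boundedness assumption and controls the iterate that the algorithm returns. It also improves the squared error after $I$ rounds from $O(1/I)$ to $O(1/I^2)$. Together with short treatments of the non-iterative estimator and the outer loop, this proves both parts of the theorem.

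## 1 Introduction

Federated Learning [2] trains a model on data that never leaves the clients, so the server cannot inspect the labels. Li, Pei and Huang [1] handle mislabeled data by learning a weight for each sample, which leads to a bilevel problem. The gradient of this problem, called the hypergradient, depends on a linear system whose matrix is spread over the clients. Their algorithm *Comm-FedBiO* solves the system approximately, either by compressed gradient descent with error feedback or by one sketched regression. The main theorem [1, Section 5.4] states that both variants reach $\mathbb E\|\nabla h\|^2=O(1/\sqrt K)$ in $K$ outer steps.

The hardest part of the proof concerns error feedback. It follows the analysis of Stich, Cordonnier and Jaggi [3], which was designed for noisy gradients of general strongly convex functions. That route requires a bound on the iterates, which is added as a hypothesis in [1, Appendix A]. It also ends with a lemma about weighted averages, although the algorithm returns its last iterate.

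Our starting point is that the subproblem is a noiseless linear system. Split the error of the iterate as $u+e$, where $e$ is the memory of the compressor, and let $\alpha$ be the current step size. Then the two bounds
$$\|e\|\le A\alpha,\qquad \|u\|\le 2\kappa A\alpha$$
reproduce each other once $\alpha$ is small. Here $\kappa$ is the condition number. The threshold on $\alpha$ does not depend on $A$, so we are free to take $A$ large enough to start the induction. Our contributions are as follows.

1. We analyze the iterative estimator without function values, Young's inequality, averaging or a boundedness assumption.
2. We deduce both parts of the main theorem of [1], with the same step sizes and in the setting of its proof (Section 5.1). No lemma of [1] and no convergence theorem for error feedback is used.
3. We recover the explicit constants of [1, Appendix C] in a supplement that the main proof does not need.

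**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{Id}$ for the identity matrix. The constants $\mu_G,L_G,C_{G_{xy}}$ of [1] are shortened to $\mu,L,C_{xy}$, and $\kappa=L/\mu\ge1$.

## 2 Related Works

**Bilevel Optimization.** The assumptions below and the smoothness of the outer objective come from Ghadimi and Wang [4]. Other federated or compressed bilevel methods, such as [5, 6], use different algorithms. We know of no second proof of the theorem of [1].

**Gradient Compression.** Subtracting the memory from the iterate is the virtual-sequence device of [3, 7], which [1] also uses. Stich and Karimireddy [8] remove the bounded-gradient assumption for small step sizes, while keeping a descent lemma and a weighted summation. Berg Thomsen, Taylor and Dieuleveut [9, 10] obtain tight rates for tuned constant steps through optimized Lyapunov functions. Closest in spirit to our argument is the work of Khirirat, Magnússon and Johansson [11]. They treat error compensation on quadratics as a linear recursion, with a constant step and uniformly bounded compression error. Bounding the memory by the triangle inequality is also known when the updates are bounded in advance, see for example [12, Lemma 3]. Induction along steps of order $1/i$ is classical [13]. What we add is the coupled induction, in which the bound on the updates follows from the induction hypothesis.

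**Sketching and Inexact Gradients.** Our treatment of the non-iterative estimator is the sketch-and-solve argument [14, 15] used in [1], with its two intermediate regression problems removed. The outer loop uses the standard descent inequality for biased gradients, as in [16]. We claim no new idea in these two steps.

## 3 Preliminaries

**Bilevel Optimization.** The problem is
$$\min_x\ h(x):=F(x,y_x),\qquad y_x=\arg\min_{y\in\mathbb R^d}G(x,y),$$
where $G$ is a weighted average of the clients' objectives. At the point $(x,y_x)$, put
$$H=\nabla^2_{yy}G,\qquad J=\nabla^2_{xy}G,\qquad b=\nabla_yF,\qquad v^*=H^{-1}b .$$
Differentiating $\nabla_yG(x,y_x)=0$ shows that $x\mapsto y_x$ has Jacobian $-H^{-1}J^T$. Hence
$$\nabla h(x)=\nabla_xF-Jv^*. \tag{1}$$

**Count Sketch.** We use the guarantee of Charikar, Chen and Farach-Colton [17]. For a fixed $p\in\mathbb R^d$, a count sketch with $O(\theta^{-2}\log(d/\delta))$ counters gives an estimate $\hat p$ such that $\|\hat p-p\|_\infty\le\theta\|p\|$ with probability at least $1-\delta$. The sketch is linear in $p$, so the server can aggregate the sketches of the clients.

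**Sketch Matrices.** A random matrix $S$ with $d$ columns is an $(\epsilon,\delta)$-*sketch matrix* if, for each fixed pair of matrices $U,W$ with $d$ rows,
$$\Pr\big[\|U^TS^TSW-U^TW\|>\epsilon\|U\|_F\|W\|_F\big]\le\delta. \tag{2}$$

## 4 The Comm-FedBiO Algorithm

At outer step $k=0,\dots,K-1$, the algorithm first updates the inner variable. It then computes an approximation $\hat v$ of $v^*$ and sets
$$\hat\nabla h(x_k)=\nabla_xF-J\hat v,\qquad x_{k+1}=x_k-\eta\hat\nabla h(x_k).$$
The two variants differ in how they obtain $\hat v$.

### 4.1 Hypergradient Estimation with the Iterative Algorithm

Let $\mathcal C$ denote compression followed by decompression. Starting from a fixed $v^0$ and $e^0=0$, the estimator runs
$$
\begin{aligned}
p^i&=e^i+\alpha_ig^i,\qquad e^{i+1}=p^i-\mathcal C(p^i),\\
v^{i+1}&=v^i-\mathcal C(p^i)-\alpha_i(Hv^i-b-g^i),
\end{aligned}\tag{3}
$$
and returns $\hat v=v^I$. Here $g^i$ is the part of the gradient $Hv^i-b$ that is compressed. The analysis in [1] takes $g^i=Hv^i-b$, while the pseudocode [1, Algorithm 2] takes $g^i=Hv^i$. We allow both.

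### 4.2 Hypergradient Estimation with the Non-iterative Algorithm

This estimator draws independent sketch matrices $S_1\in\mathbb R^{r_1\times d}$ and $S_2\in\mathbb R^{r_2\times d}$ and returns
$$\hat v=S_1^T\hat\omega,\qquad \hat\omega\in\arg\min_\omega\|S_2(HS_1^T\omega-b)\|. \tag{4}$$

## 5 Convergence Analysis

We list the assumptions, bound the error of each estimator, and then state the main theorem. Complete proofs are in Appendices A–C.

### 5.1 Assumptions

**Assumption 1.** The gradients $\nabla_xF$ and $\nabla_yF$ are $L_F$-Lipschitz and have norm at most $C_F$. The function $G$ is $C^2$ and $\mu$-strongly convex in $y$. Moreover, $\nabla_yG$ is $L$-Lipschitz and $\|\nabla^2_{xy}G\|\le C_{xy}$.

**Assumption 2.** The map $\nabla^2_{xy}G$ is $L_{xy}$-Lipschitz and the map $\nabla^2_{yy}G$ is $L_{yy}$-Lipschitz.

**Assumption 3** (iterative case). For a fixed $\tau\in(0,1)$, each vector $p$ given to the compressor has a coordinate with $p_j^2\ge\tau\|p\|^2$.

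**Assumption 4** (non-iterative case). The Hessian satisfies $\|H\|_F^2\le r_s\|H\|^2$.

These are the assumptions of [1], with the third written in the form in which [1, Appendix A] applies it. Assumption 1 gives $\mu\,\mathrm{Id}\preceq H\preceq L\,\mathrm{Id}$ and $\|v^*\|\le C_F/\mu$.

We also keep the conventions of the proofs in [1]. The variable $x$ is unconstrained, and $\Delta:=h(x_0)-\inf h$ is finite. The estimators use the derivatives of the full objective $G$ at $(x_k,y_{x_k})$, so errors from client sampling and from the inner update are not counted. Remark 3 returns to the inner update.

### 5.2 Approximation Error of the Iterative Algorithm

We use the step sizes of [1]:
$$\alpha_i=\frac{8}{\mu(i+a)},\qquad a>\max\Big\{1,\ \frac{2-\tau}{\tau}\Big(\sqrt{\tfrac{2}{2-\tau}}+1\Big)\Big\}. \tag{5}$$
Call a run of (3) *successful* if
$$\|p^i-\mathcal C(p^i)\|\le\rho\|p^i\|\quad\text{for all }i<I,\qquad\text{where }\rho=\sqrt{1-3\tau/4}. \tag{6}$$

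**Theorem 1.** *Under Assumption 1 and (5), there is a constant $c$, depending only on $\mu,L,C_F,\tau,a$ and $\|v^0\|$, such that every successful run satisfies*
$$\|v^I-v^*\|\le c/I .$$
*Under Assumption 3, independent count sketches of size $O(\tau^{-1}\log(dI/\delta))$ give a successful run with probability at least $1-\delta$.*

*Remark 1.* The proof in [1] works on the event that (6) holds with the smaller factor $\sqrt{1-\tau}$. Our error bound is deterministic, so it applies on that event whatever the decoder or the hashing scheme. The larger factor leaves room for the error in the recovered coordinate.

### 5.3 Approximation Error of the Non-iterative Algorithm

**Theorem 2.** *Let Assumptions 1 and 4 hold, let $0<\epsilon\le 9/10$, and put*
$$\lambda_1=\frac{5\mu}{7\sqrt{r_s}\,C_{xy}L},\qquad \lambda_2=\frac1{3(r_1+1)}.$$
*If $S_j$ is a $(\lambda_j\epsilon,\delta/2)$-sketch matrix for $j=1,2$, then with probability at least $1-\delta$,*
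$$\|\hat\nabla h(x)-\nabla h(x)\|\le\epsilon\|v^*\|.$$

We call a run of (4) *successful* if this inequality holds.

### 5.4 Convergence of the Comm-FedBiO Algorithm

**Proposition 3.** *Under Assumptions 1 and 2, $\nabla h$ is Lipschitz.*

Let $L_h>0$ be any Lipschitz constant of $\nabla h$. We can now state the main theorem.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $\eta=1/(2L_h\sqrt{K+1})$, and let $k$ be uniform on $\{0,\dots,K-1\}$. In each case below, all $K$ runs of the estimator succeed with probability at least $1-K\delta$. On that event the following bounds hold, with the expectation taken over $k$.*

*a) For the iterative estimator of Theorem 1, under Assumption 3,*
$$\mathbb E\|\nabla h(x_k)\|^2\le\frac{6L_h\Delta}{\sqrt K}+\frac{c^2C_{xy}^2}{I^2}.$$
*For $I$ of order $\sqrt K$, this is at most $C_1/K^{3/2}+C_2/K+C_3/\sqrt K$ for some constants, and one can take $C_1=0$.*

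*b) For the non-iterative estimator of Theorem 2, under Assumption 4,*
$$\mathbb E\|\nabla h(x_k)\|^2\le\frac{6L_h\Delta}{\sqrt K}+\frac{\epsilon^2C_F^2}{\mu^2}.$$
*For $\epsilon=O(K^{-1/4})$, this is at most $C/\sqrt K$ for some constant $C$.*

*Remark 2.* Part (a) shows that $I$ of order $K^{1/4}$ already gives the rate $O(1/\sqrt K)$. Also, (1) gives $\|\nabla h\|\le C_F(1+C_{xy}/\mu)$ everywhere. Taking the expectation over the sketches as well therefore adds only $O(K\delta)$, and $\delta=K^{-3/2}$ preserves both rates.

*Remark 3.* The pseudocode of [1] evaluates the estimators at a point $y_{k+1}$ obtained by local gradient steps, while its proof evaluates them at $y_{x_k}$. Some condition on these steps is necessary. Take $G=(y-x)^2/2$, $F=\cos y$, $x_0=\pi/2$ and $y_0=v^0=0$. Two local steps of size $2$ return $y$ to $0$, so the estimate vanishes and $|h'(x_k)|=1$ for all $k$. At the end of Appendix C we show that the rates persist whenever the inner update is a contraction toward $y_{x_k}$.

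## 6 Conclusion

We gave a short proof of the convergence theorem for *Comm-FedBiO*. Its central step is that the memory and the virtual error keep each other proportional to the step size. This replaces the descent and averaging analysis of the iterative estimator, removes the assumption of bounded iterates, and lowers the number of compressed rounds required per outer step.

## References

[1] J. Li, J. Pei, and H. Huang. Communication-efficient robust federated learning with noisy labels. *KDD*, 2022. arXiv:2206.05558.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

[3] S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.

[4] S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

[5] D. A. Tarzanagh, M. Li, C. Thrampoulidis, and S. Oymak. FedNest: Federated bilevel, minimax, and compositional optimization. *ICML*, 2022.

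[6] Y. He, J. Hu, X. Huang, S. Lu, B. Wang, and K. Yuan. Distributed bilevel optimization with communication compression. arXiv:2405.18858, 2024.

[7] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27, 2017.

[8] S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. *JMLR*, 21, 2020.

[9] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.

[10] D. Berg Thomsen, A. Taylor, and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.

[11] S. Khirirat, S. Magnússon, and M. Johansson. Compressed gradient methods with Hessian-aided error compensation. arXiv:1909.10327, 2019.

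[12] D. Bystrov, G. Chirkov, D. Medyakov, D. Bylinkin, and A. Beznosikov. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434, 2026.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19, 2009.

[14] T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.

[15] D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.*, 10, 2014.

[16] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[17] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

## A Proof for the Iterative Algorithm

The proof uses two properties of the step sizes:
$$(1-\mu\alpha_i/8)\,\alpha_i\le\alpha_{i+1},\qquad \rho\,(1+\tau/8)\,\alpha_i\le\alpha_{i+1}. \tag{7}$$
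The first is $(n-1)/n^2\le1/(n+1)$ with $n=i+a$. For the second, (5) gives $(1+1/a)^2<2/(2-\tau)$, and so
$$\Big(\frac{\rho\alpha_i}{\alpha_{i+1}}\Big)^2\le\frac{1-3\tau/4}{1-\tau/2}\le1-\frac\tau4\le\Big(1+\frac\tau8\Big)^{-2}.$$

**Proof of Theorem 1.** Put $u^i=v^i-e^i-v^*$. By (3) and (6),
$$u^{i+1}=(\mathrm{Id}-\alpha_iH)u^i-\alpha_iHe^i,\qquad \|e^{i+1}\|\le\rho\big(\|e^i\|+\alpha_i\|g^i\|\big). \tag{8}$$
Both choices of $g^i$ satisfy $\|g^i\|\le L\|u^i+e^i\|+C_F$. We show that, for a suitable $A$ and all $i\le I$,
$$\|e^i\|\le A\alpha_i,\qquad\|u^i\|\le2\kappa A\alpha_i. \tag{9}$$

*Start.* Let $m$ be the first index with $48\kappa L\alpha_m\le\tau$. By (8), the sum $s_i=\|u^i\|+\|e^i\|$ obeys
$$s_0\le\|v^0\|+C_F/\mu,\qquad s_{i+1}\le(1+2\alpha_0L)s_i+\alpha_0C_F.$$
So some $A\ge16C_F/\tau$, depending only on the parameters listed in the theorem, makes (9) true up to index $m$.

*Step.* Suppose (9) holds at $i$, where $m\le i<I$. Then $\|g^i\|\le3\kappa LA\alpha_i+C_F\le\tau A/8$. Since $\alpha_iL\le1$, we also have $\|\mathrm{Id}-\alpha_iH\|\le1-\mu\alpha_i$. Now (8) and (7) give
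$$\|e^{i+1}\|\le\rho(1+\tau/8)A\alpha_i\le A\alpha_{i+1}, \tag{10}$$
$$\|u^{i+1}\|\le(1-\mu\alpha_i)\,2\kappa A\alpha_i+LA\alpha_i^2=(1-\mu\alpha_i/2)\,2\kappa A\alpha_i\le2\kappa A\alpha_{i+1}.$$
This proves (9). Hence $\|v^I-v^*\|\le3\kappa A\alpha_I\le c/I$ with $c=24\kappa A/\mu$.

*Probability of success.* Condition on the past, so that $p=p^i$ is fixed. Apply the count-sketch guarantee with $\theta=\sqrt\tau/16$ and failure probability $\delta/I$. Let $\mathcal C(p)$ keep the entry $\hat p_j$ of largest magnitude and set the others to zero. Assumption 3 gives $|p_j|\ge(\sqrt\tau-2\theta)\|p\|$, so
$$\|p-\mathcal C(p)\|^2\le\|p\|^2-p_j^2+\theta^2\|p\|^2\le\big(1-\tfrac{195}{256}\tau\big)\|p\|^2\le\rho^2\|p\|^2.$$
A union bound over the $I$ rounds finishes the proof. ∎

## B Proof for the Non-iterative Algorithm

**Proof of Theorem 2.** Condition on $S_1$. The residuals $HS_1^T\omega-b$ lie in a subspace of dimension at most $r_1+1$. Let the columns of $Q$ be an orthonormal basis of this subspace. Apply (2) to $S_2$ with the pair $(Q,Q)$, and separately to $S_1$ with the pair $(H,v^*)$. With probability at least $1-\delta$,
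$$\|Q^TS_2^TS_2Q-\mathrm{Id}\|\le\frac\epsilon3\le\frac3{10},\qquad \|HS_1^TS_1v^*-b\|\le\lambda_1\epsilon\sqrt{r_s}\,L\|v^*\|.$$
By the first bound, $S_2$ multiplies the squared norm of each residual by a factor between $7/10$ and $13/10$. Comparing the minimizer $\hat\omega$ with the candidate $S_1v^*$ therefore gives
$$\mu\|\hat v-v^*\|\le\|HS_1^T\hat\omega-b\|\le\sqrt{\tfrac{13}{7}}\;\|HS_1^TS_1v^*-b\|\le\tfrac75\lambda_1\epsilon\sqrt{r_s}\,L\|v^*\|=\frac{\mu\epsilon\|v^*\|}{C_{xy}}.$$
The claim follows from $\hat\nabla h-\nabla h=J(v^*-\hat v)$. ∎

## C Proof for the Convergence Analysis

**Proof of Proposition 3.** Regard $H$, $J$, $b$ and $v=H^{-1}b$ as functions of $(x,y)$. Their values at two points satisfy
$$v-v'=H^{-1}\big(b-b'-(H-H')v'\big).$$
So $v$ is Lipschitz with constant $L_v=(L_F+L_{yy}C_F/\mu)/\mu$. Then $\Psi:=\nabla_xF-Jv$ is Lipschitz with constant $L_\Psi=L_F+L_{xy}C_F/\mu+C_{xy}L_v$. Finally, $\nabla h(x)=\Psi(x,y_x)$, and $x\mapsto y_x$ is $(C_{xy}/\mu)$-Lipschitz. ∎

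**Proof of Theorem 4.** The probability bound is a union bound over the $K$ runs, each of which draws new sketches. Write $\xi_k=\hat\nabla h(x_k)-\nabla h(x_k)$. Since $\eta L_h\le1$, smoothness gives
$$h(x_{k+1})-h(x_k)\le-\eta\langle\nabla h(x_k),\hat\nabla h(x_k)\rangle+\frac\eta2\|\hat\nabla h(x_k)\|^2=\frac\eta2\big(\|\xi_k\|^2-\|\nabla h(x_k)\|^2\big).$$
Sum over $k$ and use $2/(\eta K)=4L_h\sqrt{K+1}/K\le6L_h/\sqrt K$ to obtain
$$\frac1K\sum_{k<K}\|\nabla h(x_k)\|^2\le\frac{6L_h\Delta}{\sqrt K}+\frac1K\sum_{k<K}\|\xi_k\|^2. \tag{11}$$
In case (a), Theorem 1 gives $\|\xi_k\|\le cC_{xy}/I$. In case (b), Theorem 2 gives $\|\xi_k\|\le\epsilon C_F/\mu$. ∎

**The extension in Remark 3.** Theorems 1 and 2 apply equally to the estimation of $\Psi(x_k,y_{k+1})$, provided Assumption 3 or 4 holds at that point. The bound on $\|\xi_k\|$ then increases by $L_\Psi d_k$, where $d_k=\|y_{k+1}-y_{x_k}\|$.

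Suppose $d_k\le\sigma\|y_k-y_{x_k}\|$ for a fixed $\sigma<1$. This holds, for example, for one gradient step on $G$ of size $1/L$. Successful estimates are uniformly bounded and $y_x$ is Lipschitz, so $d_k\le\sigma d_{k-1}+O(\eta)$. Hence $d_k\le\sigma^kd_0+O(\eta)$ and $K^{-1}\sum_kd_k^2=O(1/K)$. By (11), both rates are unchanged.

## D Explicit Constants

Theorem 4 is now proved. This supplement shows that the numerical constants of [1, Appendix C] hold as well.

In the non-iterative case, $\epsilon=(K+1)^{-1/4}$ is below $9/10$. Theorem 4(b) then gives $C=6L_h\Delta+C_F^2/\mu^2$, compared with $32L_h\Delta+16C_F^2/\mu^2$ in [1].

In the iterative case, the constants of [1] are written in terms of a bound $\|v^i\|\le D_v$ for $i\le I$ and the quantity $G_q^2=2L^2D_v^2+2C_F^2$. To match this form, we run the induction again. This time we expand one square, as in [3].

**Proposition 5.** *Under the hypotheses of Theorem 1, a successful run with $\|v^i\|\le D_v$ for all $i\le I$ satisfies*
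$$\|v^I-v^*\|^2\le\frac{6a^3D_v^2}{I^3}+\frac{12288(2\kappa+1)G_q^2}{\mu^2\tau^2I^2}+\frac{96(I+a)G_q^2}{\mu^2I^2}.$$

**Proof.** Both $\|g^i\|$ and $\|Hv^i-b\|$ are at most $G_q$. With $A=8G_q/\tau$, step (10) gives $\|e^i\|\le A\alpha_i$ from $i=0$ onward. We claim that
$$\|u^i\|\le\beta_i:=\|u^0\|(\alpha_i/\alpha_0)^2+\sqrt{2\kappa}\,A\alpha_i+G_q\sqrt{2\alpha_i/\mu}.$$
This is clear for $i=0$. Suppose it holds at some $i<I$.

If $\mu\alpha_i>1$, then $1/\mu<\alpha_i\le\sqrt2\,\alpha_{i+1}$. Therefore
$$\|u^{i+1}\|\le G_q/\mu+A\alpha_{i+1}\le(1+\sqrt2/8)A\alpha_{i+1}\le\beta_{i+1}.$$

If $\mu\alpha_i\le1$, expand the squared norm of $u^{i+1}=u^i-\alpha_iH(u^i+e^i)$ and use $2u^TH(u+e)\ge u^THu-e^THe$. This gives
$$\|u^{i+1}\|^2\le(1-\mu\alpha_i)\beta_i^2+LA^2\alpha_i^3+G_q^2\alpha_i^2\le(1-\mu\alpha_i/2)\beta_i^2\le(1-\mu\alpha_i/8)^4\beta_i^2\le\beta_{i+1}^2,$$
where the last step uses (7). The claim follows.

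Now put $E=\|v^I-v^*\|$ and $t=(a/(I+a))^2$. We have $E\le\beta_I+A\alpha_I$ and $\|u^0\|\le2D_v+E$, so
$$(1-t)E\le2tD_v+(\sqrt{2\kappa}+1)A\alpha_I+G_q\sqrt{2\alpha_I/\mu}.$$
Since $2t/(1-t)=2a^2/(I(I+2a))\le(a/I)^{3/2}$ and $1/(1-t)\le(I+a)/I$, we get
$$E\le D_v\Big(\frac aI\Big)^{3/2}+\frac{64(\sqrt{2\kappa}+1)G_q}{\mu\tau I}+\frac{4G_q\sqrt{I+a}}{\mu I}.$$
To finish, apply $(X+Y+Z)^2\le6X^2+\frac32Y^2+6Z^2$ and $(\sqrt{2\kappa}+1)^2\le2(2\kappa+1)$. ∎

For $I\ge L_h\sqrt{K+1}$, Proposition 5 and (11) give the bound $C_1/K^{3/2}+C_2/K+C_3/\sqrt K$ with
$$C_1=\frac{6C_{xy}^2a^3D_v^2}{L_h^3},\qquad C_2=\frac{C_{xy}^2G_q^2}{\mu^2L_h^2}\Big(\frac{12288(2\kappa+1)}{\tau^2}+96a\Big),\qquad C_3=6L_h\Delta+\frac{96C_{xy}^2G_q^2}{\mu^2L_h}.$$
The constants of [1] have the same form. In place of our coefficients $6,\ 12288/\tau^2,\ 96,\ 6,\ 96$, they have $12,\ 6144/(\tau\zeta),\ 384,\ 32,\ 192$, where $\zeta=1-(1-\tau/2)(1+1/a)^2$. Since $0<\zeta<\tau/2$, each of our constants is at most its counterpart.
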